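# A SHORT PROOF OF EMPIRICAL BAYES ORACLE UNCERTAINTY QUANTIFICATION FOR REGRESSION

Claude

*Autonomous unpublished manuscript*

Belitser and Ghosal showed that, in sparse linear regression, an inflated empirical Bayes credible ball covers the true mean under an excessive bias restriction, while the credible radius is at most of the oracle order at every parameter. This note gives a short, self-contained proof. The key step bounds the loss of a model drawn from the posterior by the complexity of that same model. Coverage then requires neither posterior contraction nor a lower bound on the dimension of the selected model. The same argument gives the oracle inequality and the extension to additive regression.

## 1. Introduction.

Our main object is Theorem 3 of Belitser and Ghosal [2], on the coverage and size of the empirical Bayes credible ball. Its proof in the supplement [3] follows a scheme of Belitser [1]. One bounds the error of the center from above by the oracle rate, bounds the radius from below in terms of the same rate, and compares the two. The lower bound holds under an excessive bias restriction (EBR), a relative of the polished tail condition of Szabó, van der Vaart and van Zanten [10]. Belitser and Nurushev [4, 5], the closest other works, use this scheme for balls built from a selected model. It also appears in Rousseau and Szabó [9] and in the recent preprint [11].

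For regression, the scheme takes three substantial steps.

- The oracle inequality needs the Laplace transform of a noncentral indefinite quadratic form, a division of the models into two classes, fourth moments and a maximal inequality.
- A second comparison, through the union of a model with the oracle, shows that the posterior avoids models much smaller than the oracle.
- Anderson's lemma, a volume estimate and a case analysis turn this into a lower bound on the radius.

We use a single pointwise bound on the posterior weights (Lemma 1). One choice of its parameters, followed by Jensen's inequality, gives the oracle inequality and hence the size. Another choice shows that, under EBR, the posterior favors models whose loss is at most a multiple of their own complexity (Lemma 2). A credible ball must capture a fixed part of the Gaussian posterior within one such model, and this already gives coverage. The radius is never compared from below with the oracle rate.

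Several ingredients are borrowed. Bounding a posterior weight by a fractional power of the posterior odds comes from [1, 2, 5], and the EBR condition in terms of a τ-oracle from [2, 5]. The expansion of residuals in Lemma 1, with one direction adjoined to the model, is standard in model selection; see Birgé and Massart [6] and Giraud [8, Chapter 2]. Up to its constant, Lemma 3 is a special case of the inequality of Carbery and Wright [7], and we prove it by the usual Laplace transform method. The contribution here is the direct proof of Lemma 2 and its use in place of the scheme above. No result from these references is assumed.

## 2. Setup and preliminaries.

Let $Y=X\theta+\sigma\varepsilon$, where $X$ is an arbitrary $n\times p$ matrix, $\sigma>0$ is known and $\varepsilon$ is standard normal in $\mathbb R^n$. Let $\mathcal I$ be a nonempty family of nonempty sets $I\subseteq\{1,\dots,p\}$ for which $X_I$ has full column rank, for instance the family of all such sets. Write $H_I$ for the orthogonal projection onto $\mathrm{col}(X_I)$, and put

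$$d_I=|I|,\qquad v_I=|I|\log(ep/|I|).$$

The prior gives $I$ a mass proportional to $e^{-\varkappa v_I}$, with $\varkappa>0$. Given $I$, the coordinates outside $I$ vanish, and $\theta_I$ is normal with covariance $\kappa\sigma^2(X_I'X_I)^{-1}$, where $\kappa>0$. Empirical Bayes takes the least squares estimator as the prior mean. The posterior $\hat\pi_I$ within model $I$ is then described by

$$X\theta\sim N_n(H_IY,\,s^2\sigma^2H_I),\qquad s^2=\kappa/(\kappa+1),$$

and the posterior probability of $I$ is proportional to

$$W_I=\exp\Big\{-\frac{\|Y-H_IY\|^2}{2\sigma^2}-\frac{q_I}{2}\Big\},\qquad q_I=2\varkappa v_I+d_I\log(1+\kappa).$$

We treat both posteriors of [2] together by writing $\hat\pi=\sum_Iw_I\hat\pi_I$. For model averaging (EBMA), $w_I=W_I/\sum_{I'}W_{I'}$. For model selection (EBMS), $w_I=1\{I=\hat I\}$, where $\hat I$ maximizes $W_I$. Let $\hat E$ denote expectation under $\hat\pi$, and let $\hat\theta=\hat E\theta$.

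For $\tau>0$, a *τ-oracle* of $\theta$ is a set $I_o\in\mathcal I$ that minimizes

$$\|X\theta-H_IX\theta\|^2+\tau\sigma^2v_I .$$

The minimum for $\tau=1$ is the squared *oracle rate* $r^2(\theta)$. The *EBR class* $\Theta_{\rm eb}(t,\tau)$ consists of those $\theta$ having a τ-oracle with

$$\|X\theta-H_{I_o}X\theta\|^2\le t\sigma^2v_{I_o}.$$

Since $\binom pk\le(ep/k)^k$ and $v_I\ge|I|$, we have

$$\sum_Ie^{-(1+\delta)v_I}\le\sum_{k\ge1}e^{-\delta k}=\frac1{e^\delta-1},\qquad\delta>0. \tag{1}$$

In particular, with $\tau_0=2\varkappa+\log(1+\kappa)$,

$$1\le d_I\le v_I,\qquad 0\le q_I\le\tau_0v_I,\qquad\sum_Ie^{-2v_I}\le1. \tag{2}$$

The oracle inequality and the size bounds also use the following condition. Coverage does not.

**Condition (P).** For some $h\in(0,1)$ we have $h\varkappa+\min(u,0)>1$, where $u=\frac12\log\{(1+\kappa)^h(1-h)\}$.

Taking $h=1/2$ shows that (P) holds for all $\varkappa\ge3$ and $\kappa>0$. It also holds for any $\varkappa>1$ once $\kappa$ is large. Under (P), define $\delta>0$ by $1+2\delta=h\varkappa+\min(u,0)$. Then

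$$(1-h)^{-d_I/2}e^{-hq_I/2}=e^{-h\varkappa v_I-ud_I}\le e^{-(1+2\delta)v_I},$$

so (1) gives

$$\sum_I(1-h)^{-d_I/2}e^{-hq_I/2+\delta v_I}\le K \tag{3}$$

with $K$ depending only on $\varkappa$ and $\kappa$.

## 3. Main results.

None of the constants below depends on $n$, $p$, $X$, $\sigma$ or the true parameter $\theta_0$. We write $B(m,\rho)$ for the closed Euclidean ball in $\mathbb R^n$.

**Theorem 1.** *Under (P), there is a constant $C$ such that, for either posterior and all $\theta_0\in\mathbb R^p$,*

$$E_{\theta_0}\|X\hat\theta-X\theta_0\|^2\le E_{\theta_0}\hat E\|X\theta-X\theta_0\|^2\le Cr^2(\theta_0).$$

*Hence $E_{\theta_0}\hat\pi(\|X\theta-X\theta_0\|\ge Mr(\theta_0))\le C/M^2$ for every $M>0$.*

The ball built from the selected model has center $H_{\hat I}Y$ and radius $\hat\rho=\sigma v_{\hat I}^{1/2}$.

**Theorem 2.** *Let $\tau>\tau_0$, $t\ge0$ and $\epsilon_1,\epsilon_2>0$. There is a constant $M$ such that*

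$$\sup_{\theta_0\in\Theta_{\rm eb}(t,\tau)}P_{\theta_0}\big(X\theta_0\notin B(H_{\hat I}Y,M\hat\rho)\big)\le\epsilon_1 .$$

*Under (P), there is a constant $L$ such that $\sup_{\theta_0\in\mathbb R^p}P_{\theta_0}(\hat\rho\ge Lr(\theta_0))\le\epsilon_2$.*

For the main theorem, fix $\gamma\in(0,1)$, either posterior $\hat\pi$ and a statistic $\tilde\theta$. The credible radius is

$$\tilde\rho=\inf\{\rho:\hat\pi(\|X\theta-X\tilde\theta\|\le\rho)\ge1-\gamma\}.$$

**Theorem 3.** *Let $\tau>\tau_0$, $t\ge0$ and $\epsilon_1,\epsilon_2>0$. There is a constant $M$ such that, for every statistic $\tilde\theta$,*

$$\sup_{\theta_0\in\Theta_{\rm eb}(t,\tau)}P_{\theta_0}\Big(X\theta_0\notin B\big(X\tilde\theta,\,M[\log(ep)]^{1/2}\tilde\rho\big)\Big)\le\epsilon_1 .$$

*If (P) holds and $\tilde\theta$ is the mean of either posterior, there is a constant $L$ such that*

$$\sup_{\theta_0\in\mathbb R^p}P_{\theta_0}\big(\tilde\rho\ge Lr(\theta_0)\big)\le\epsilon_2 .$$

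**Remark.** We compare these statements with the results of [2] in the form in which they are used and proved in [3]. Coverage is obtained there for

$$\tau>\frac{4\varkappa(e+1)+2e\log(1+\kappa)}{e-2},$$

which is a stronger requirement than $\tau>\tau_0$. The size bound there rests on the oracle inequality. Its proof, as displayed in [3] between (S12) and (S13), needs $h<1/3$ and $h\varkappa>c_1\ge1$. This forces $\varkappa>3$, so (P) holds. Finally, the noncoverage bound in [3] is of order $M^{-2/3}(\log M)^{1/2}$, while the proof below gives order $e^{-cM^2}$.

## 4. Proof of Theorem 1.

In all proofs we rescale so that $\sigma=1$, drop the subscript $\theta_0$ from $E$ and $P$, and write

$$f=X\theta_0,\qquad b_I=\|H_If-f\|,\qquad\ell_I=\|H_IY-f\|.$$

Note that $\ell_I\ge b_I$, because $H_If$ is the point of $\mathrm{col}(X_I)$ nearest to $f$. A subscript $o$ stands for $I_o$. We begin with the bound on the weights.

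**Lemma 1.** *Fix $I_o\in\mathcal I$ and $h,a\in(0,1)$. For each $I\in\mathcal I$ there is a random variable $\xi_I\ge0$ with $E\xi_I\le(1-a)^{-(d_I+1)/2}$ such that*

$$w_I\le\xi_I\exp\Big\{\frac h2\Big[b_o^2+q_o-q_I-\ell_I^2+\frac ha(\ell_I+b_o)^2\Big]\Big\}. \tag{4}$$

**Proof of Lemma 1.** Let $g=H_{I_o}f$, and let $z_I$ be the length of the projection of $\varepsilon$ onto the nonrandom space $\mathrm{col}(X_I)+\mathbb Rg$. The vector $H_IY-g$ lies in this space and has length at most $\ell_I+b_o$. Therefore

$$\begin{aligned}
\|Y-H_{I_o}Y\|^2-\|Y-H_IY\|^2&\le\|Y-g\|^2-\|Y-H_IY\|^2\\
&=b_o^2-\ell_I^2+2\langle\varepsilon,H_IY-g\rangle\\
&\le b_o^2-\ell_I^2+2z_I(\ell_I+b_o)\\
&\le b_o^2-\ell_I^2+\frac ah z_I^2+\frac ha(\ell_I+b_o)^2 .
\end{aligned}$$

For both posteriors, $w_I\le\min(1,W_I/W_{I_o})\le(W_I/W_{I_o})^h$. This gives (4) with $\xi_I=e^{az_I^2/2}$. The bound on $E\xi_I$ holds because $z_I^2$ is chi-square with at most $d_I+1$ degrees of freedom. $\square$

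**Proof of Theorem 1.** Apply Lemma 1 with $I_o$ a 1-oracle, with $h$ and $\delta$ as in (3), and with $1-a=(1-h)e^{-\delta}$. Then

$$E\xi_I\le(1-a)^{-1/2}(1-h)^{-d_I/2}e^{\delta v_I/2}.$$

Since $h<a$, the coefficient of $\ell_I^2$ in (4) is negative. Completing the square gives constants $c\in(0,\delta/2]$ and $C_1>0$ such that

$$\frac h2\Big[b^2-\ell^2+\frac ha(\ell+b)^2\Big]\le C_1b^2-c\ell^2\qquad\text{for all }b,\ell\ge0 .$$

Also $C_1b_o^2+hq_o/2\le C_2r^2(\theta_0)$ by (2), where $C_2=\max(C_1,\tau_0)$. Thus (4) and (3) yield

$$E\sum_Iw_Ie^{c(\ell_I^2+v_I)}\le e^{C_2r^2(\theta_0)}\sum_Ie^{-hq_I/2+\delta v_I/2}\,E\xi_I\le K(1-a)^{-1/2}e^{C_2r^2(\theta_0)}.$$

The weights sum to one, so Jensen's inequality applies to $E\sum_Iw_I(\cdot)$. As $r^2(\theta_0)\ge1$, it gives

$$E\sum_Iw_I(\ell_I^2+v_I)\le Cr^2(\theta_0). \tag{5}$$

It remains to observe that

$$\|X\hat\theta-f\|^2\le\hat E\|X\theta-f\|^2=\sum_Iw_I(\ell_I^2+s^2d_I)$$

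and that $s^2d_I\le v_I$. The last assertion is Markov's inequality. $\square$

## 5. Proof of Theorem 2.

The EBR condition enters only through the next lemma.

**Lemma 2.** *Let $\tau>\tau_0$, $\theta_0\in\Theta_{\rm eb}(t,\tau)$ and $\eta=(\tau-\tau_0)/(\tau+t)$. For every $A>0$,*

$$E\sum_Iw_I1\{\ell_I^2>Av_I\}\le\psi(A):=\exp\{\tau+3-\eta^2A/64\}.$$

**Proof of Lemma 2.** Let $I_o$ be a τ-oracle with $b_o^2\le tv_o$, and note that $0<\eta<1$. Fix $I$ and put $R=\ell_I^2+\tau v_I$. Since $\ell_I\ge b_I$, the definition of the τ-oracle gives $b_o^2+\tau v_o\le R$. In particular, $(\ell_I+b_o)^2\le4R$. By EBR, $(\tau-\tau_0)v_o\ge\eta(b_o^2+\tau v_o)$, and so

$$b_o^2+q_o\le b_o^2+\tau_0v_o\le(1-\eta)(b_o^2+\tau v_o)\le(1-\eta)R .$$

Apply Lemma 1 with $a=1/2$ and $h=\eta/16$. The expression in square brackets in (4) is at most

$$(1-\eta)R-\ell_I^2+\eta R/2=\tau v_I-\eta R/2 .$$

Consequently

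$$w_I\le\xi_I\exp\{\tau v_I-\eta^2\ell_I^2/64\},\qquad E\xi_I\le2^{(d_I+1)/2}\le e^{v_I}.$$

It follows that $E[w_I1\{\ell_I^2>Av_I\}]\le e^{-2v_I}\psi(A)^{v_I}$. If $\psi(A)\le1$, sum over $I$ and use (2). Otherwise the assertion is trivial. $\square$

**Proof of Theorem 2.** Take $w_I=1\{I=\hat I\}$. By Lemma 2, the noncoverage probability is at most $\psi(M^2)$, which tends to zero as $M\to\infty$. By (5), $E\hat\rho^2\le Cr^2(\theta_0)$, and Markov's inequality gives the size bound. $\square$

## 6. Proof of Theorem 3.

We need one elementary fact about normal distributions.

**Lemma 3.** *Let $G\sim N_n(\mu,s^2H)$, where $s>0$ and $H$ is an orthogonal projection of rank $d\ge1$. If $\rho>0$ and $P(G\in B(m,\rho))\ge\alpha>0$, then*

$$\|\mu-m\|^2+s^2d\le e\rho^2/\alpha^2 .$$

**Proof of Lemma 3.** Put $D=\|\mu-m\|^2$. For a standard normal variable $\zeta$ and real $x$,

$$Ee^{-(x+s\zeta)^2/(2\rho^2)}=(1+s^2/\rho^2)^{-1/2}e^{-x^2/(2(\rho^2+s^2))}.$$

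Work in an orthonormal basis that diagonalizes $H$. Use this formula for the $d$ random coordinates of $G-m$, and use $e^{-x^2/(2\rho^2)}\le e^{-x^2/(2(\rho^2+s^2))}$ for the others. We obtain

$$\alpha e^{-1/2}\le Ee^{-\|G-m\|^2/(2\rho^2)}\le(1+s^2/\rho^2)^{-d/2}e^{-D/(2(\rho^2+s^2))}.$$

Squaring, inverting and using $d\ge1$, we find

$$\frac e{\alpha^2}\ge\Big(1+\frac{s^2d}{\rho^2}\Big)\Big(1+\frac D{\rho^2+s^2}\Big)\ge\frac{s^2d+D}{\rho^2}.\qquad\square$$

**Proof of Theorem 3.** Put $m=X\tilde\theta$ and $\alpha=(1-\gamma)/2$. The closed ball $B=B(m,\tilde\rho)$ has posterior mass at least $2\alpha$. Its radius is positive, since the posterior law of $X\theta$ has no atoms.

Let $\theta_0\in\Theta_{\rm eb}(t,\tau)$, and choose $A$ with $\psi(A)\le\alpha\epsilon_1$. By Lemma 2 and Markov's inequality, with probability at least $1-\epsilon_1$ the models with $\ell_I^2>Av_I$ have total weight at most $\alpha$. On that event the other models contribute at least $\alpha$ to the posterior mass of $B$. Hence some $I$ satisfies both

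$$\ell_I^2\le Av_I\qquad\text{and}\qquad\hat\pi_I(X\theta\in B)\ge\alpha .$$

By Lemma 3, each of $\|H_IY-m\|$ and $s\sqrt{d_I}$ is at most $\sqrt e\,\tilde\rho/\alpha$. Since $v_I\le d_I\log(ep)$,

$$\|f-m\|\le\ell_I+\|H_IY-m\|\le\frac{\sqrt e}{\alpha}\Big(\frac{\sqrt A}{s}+1\Big)[\log(ep)]^{1/2}\tilde\rho .$$

This proves coverage with $M=\sqrt e\,(1+\sqrt A/s)/\alpha$.

For the size, Markov's inequality under $\hat\pi$ gives

$$\gamma\tilde\rho^2\le\hat E\|X\theta-m\|^2\le2\hat E\|X\theta-f\|^2+2\|m-f\|^2 .$$

By Theorem 1, $E\tilde\rho^2\le4Cr^2(\theta_0)/\gamma$. So it suffices to take $L^2=4C/(\gamma\epsilon_2)$. $\square$

## 7. Additive regression.

The same proofs yield the additive counterparts, Theorems 4 and 5 of [2]. Let $Y=f+\sigma\varepsilon$, where $f$ lists the values of an additive function $F_0$ at the rows of a random design $X$, independent of $\varepsilon$.

A model is now a pair $(I,J)$ with $J\ge1$. Its design matrix $Z_{I,J}$ consists of an intercept and the first $J$ basis functions of each predictor in $I$. Let $\mathcal I$ be a nonempty family of pairs for which $Z_{I,J}$ has full column rank. The intercept-only model, if present, is listed once as $(\varnothing,1)$, with $v_\varnothing=0$. The prior mass of $(I,J)$ is proportional to $e^{-\varkappa v_I-\beta J}$, where $\beta\ge0$. Put

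$$d_{I,J}=1+|I|J,\qquad v_{I,J}=d_{I,J}+v_I,\qquad q_{I,J}=2\varkappa v_I+2\beta J+d_{I,J}\log(1+\kappa).$$

Given $X$, define the posteriors of the mean vector, the balls, the EBR condition and the oracle rate $r(F_0|X)$ as before, using these quantities and the projections onto $\mathrm{col}(Z_{I,J})$. Set $\tau_0=\max\{2\varkappa,\,2\beta+\log(1+\kappa)\}$.

**Condition (P′).** For some $h\in(0,1)$ we have $h\varkappa>1$ and $u=\frac12\log\{(1+\kappa)^h(1-h)\}>0$.

This holds whenever $\kappa>e-1$ and $\varkappa$ is large enough. The derivation of (S13) in [3] also needs $u>0$, since only the factor $1+\kappa$ penalizes the product $|I|J$.

**Theorem 4.** *With (P′) in place of (P), Theorems 1–3 hold conditionally on $X$, with constants free of $X$. The risk and size bounds hold unconditionally for any deterministic rate $r(F_0)$ with $r^2(F_0)\ge Er^2(F_0|X)$. If EBR with parameters $(t,\tau)$ holds with design probability at least $1-\epsilon$, the unconditional noncoverage probabilities are at most $\epsilon+\epsilon_1$.*

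**Proof of Theorem 4.** Sections 4–6 apply to any $f\in\mathbb R^n$ and any finite family of projections with ranks $d_I$. They use only (2), (3) and, in the coverage part of Theorem 3, a bound on $v_I/d_I$. We check these three facts.

Since $J\le d_{I,J}$, we have $q_{I,J}\le\tau_0v_{I,J}$. By (1),

$$\sum_{(I,J)}e^{-2v_{I,J}}\le\sum_{I\subseteq\{1,\dots,p\}}e^{-2v_I}\sum_{J\ge1}e^{-2J}\le\frac2{e^2-1}<1 .$$

Thus (2) holds. Under (P′), take $\delta=\frac12\min(u,h\varkappa-1)$. The term of (3) indexed by $(I,J)$ is then at most $e^{-(1+\delta)v_I-\delta J}$, so (3) follows from (1). Finally, $v_{I,J}\le2d_{I,J}\log(ep)$, which only replaces $A$ by $2A$ in the formula for $M$.

This proves the conditional statements, including the conditional bounds on the second moments of both radii. The unconditional statements follow by integrating over $X$ and applying Markov's inequality. $\square$
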